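# Can Responsibility Be Learned? Optimal Coverage of the Private Mean-Volatility Utility with Unknown Means

Claude

*Autonomous unpublished manuscript*

## Abstract

The responsible bandit of Zhao et al. (2024) steers a locally private mean-volatility utility into a target interval with a probability above the normal benchmark, but its strategy takes the exact arm means as input. This paper determines the best asymptotic coverage when the reward laws are unknown. Besides the means, the answer depends on one number per arm: the fraction of report variance carried by unbiased estimators of zero. One algorithm attains this coverage uniformly over all reward laws, and any strategy that exceeds it at a fully supported instance falls below it nearby. Under the Bernoulli and Gaussian mechanisms, none of the advantage over the normal law can be learned. Under the Laplace mechanism part of it can, and this part grows as privacy tightens. Under logistic noise with budget $n^{-\alpha}$, the optimal coverage jumps at each of $\alpha=1/6,1/10,1/14,\dots$

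## Introduction

Bandit algorithms for recommendation and treatment rely on individual feedback. Local differential privacy (LDP) lets each user randomize that feedback before the agent sees it (Ren et al. 2020). To account for risk in this setting, Zhao et al. (2024) judge a strategy $\theta$ by the utility

$$T_n^\theta=\frac1n\sum_{i=1}^n Z_i+\frac1{\sqrt n}\sum_{i=1}^n\frac{Z_i-\mu_{\vartheta_i}}{\sigma_{\vartheta_i}}. \tag{1}$$

Here $\vartheta_i$ is the arm pulled in round $i$, $Z_i$ is the private report, and $\mu_k,\sigma_k^2$ are the mean and variance of a report from arm $k$. They take two arms with a common variance; (1) also allows unequal variances. The goal is to maximize the *coverage* $P(|T_n^\theta-c|\le a)$.

Building on the strategic central limit theorem (Chen and Epstein 2022; Chen, Feng, and Zhang 2022), they show that a threshold rule gives $T_n^\theta$ a spike-shaped limit. When $c$ is the midpoint of two distinct means, its coverage exceeds the normal value $2\Phi(a)-1$. Two issues remain.

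(i) The rule needs the true means. An error of order $n^{-1/2}$ in a mean moves (1) by order one, and this is all the accuracy that $n$ rounds supply. Substituting the current sample means makes the volatility term vanish identically.

(ii) The analysis sees a privacy mechanism only through two moments. An agent who does not know the means may be able to use the shape of the noise as well.

We therefore ask how much coverage can be *learned*, and how this depends on the mechanism. The noise turns out to have a visible part, which the agent can compute without knowing the means, and a hidden part. Only the visible part can be steered against.

The closest earlier results are the known-mean theorems above. In the negative direction, Woodroofe (1989) showed that standardized estimation errors in adaptively designed normal linear models stay approximately normal after averaging over parameters. Limit experiments for bandits were developed by Adusumilli (2021) and Hirano and Porter (2023), and efficiency under LDP by Steinberger (2024). To our knowledge, none of these works determines the learnable coverage of (1).

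Several of our tools are classical. The converse follows the local admissibility viewpoint of Hájek (1972) and the method of Blyth (1951). Unbiased estimators of zero go back to Lehmann and Scheffé (1950), and the mixture scores we use are standard (van der Vaart 1998, Chapter 25). Calmon et al. (2025) exploit the freedom to alter an unbiased estimator outside the known range of a Laplace-perturbed statistic.

The contributions are as follows:

- We find the exact local minimax coverage for any number of arms and a general class of mechanisms, and give one algorithm that attains it.
- We show that this guarantee cannot be improved at even one fully supported instance without a loss nearby.
- We compute the visible fraction for the three mechanisms of Zhao et al., and find infinitely many phase transitions for logistic noise.

Section 1 sets up the model and the limiting value. Section 2 gives the algorithm, the main theorems and the three mechanisms. Section 3 treats vanishing budgets, and Section 4 discusses the results. Proofs are in the Appendix.

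## 1. A Framework for LDP Bandits with Unknown Means

### Local Differential Privacy and Visible Noise

There are $K\ge2$ arms. Arm $k$ gives i.i.d. rewards $W_k\sim\nu_k$ in $[0,1]$. The instances $\nu=(\nu_1,\dots,\nu_K)$ form a space $\mathcal I$, which is compact under weak convergence. A curator turns a reward $w$ into a real report with law $Q_w$. Reports from arm $k$ thus have law $P_k=\int Q_w\,\nu_k(dw)$, and we write $\xi_k(z)=(z-\mu_k)/\sigma_k$.

**Definition 1 (Regular curator).** A curator is *regular* if it adds Gaussian noise of fixed positive variance, or if all of the following hold:

- it is $\epsilon$-LDP, that is, $Q_w\le e^\epsilon Q_{w'}$ for all $w,w'$;
- $w\mapsto Q_w$ is continuous in total variation;
- the $Q_w$ have finite variances and do not all have the same mean.

Fix $a>0$ and $c\in\mathbb R$. A strategy may use $n,a,c$, the curator, past reports and independent randomness. Its coverage at the instance $\nu$ is denoted by $\mathcal C_n^\theta(\nu)$.

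**Definition 2 (Visible fraction).** Let $\Pi_k$ be the orthogonal projection of $L^2(P_k)$ onto

$$\mathcal U_k=\Big\{u:\int u\,dQ_w=0\ \text{ for all } w\in[0,1]\Big\}.$$

The *visible fraction* of arm $k$ is $r_k=\|\Pi_k\xi_k\|^2$.

Equivalently, $(1-r_k)\sigma_k^2$ is the least variance under $P_k$ of a statistic that has the same mean as the report for every reward. For a regular curator, $\mathcal U_k$ is closed and $r_k<1$ (Appendix C).

### The Responsible Bandit with Hidden Volatility

Let $N,N_1,N_2,\dots$ be independent standard normal variables, and put

$$\Psi(x,v)=P(|x+\sqrt v\,N-c|\le a).$$

Given $\mu\in\mathbb R^K$ and $r\in[0,1)^K$, consider a game with $m$ steps. At step $j$ the agent picks an arm $k_j$ and then sees $N_j$. The payoff is $\Psi(X,J)$, where

$$X=\sum_{j=1}^m\Big(\frac{\mu_{k_j}}m+\sqrt{\frac{r_{k_j}}m}\,N_j\Big),\qquad J=\frac1m\sum_{j=1}^m(1-r_{k_j}).$$

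Thus $X$ is the visible position and $J$ is the hidden variance. The value of the game is $V_m(\mu,r)=F_0(0,0)$, where $F_m=\Psi$ and

$$F_{j-1}^k(x,v)=E\,F_j\Big(x+\frac{\mu_k}m+\sqrt{\frac{r_k}m}\,N,\ v+\frac{1-r_k}m\Big),\qquad F_{j-1}=\max_kF_{j-1}^k. \tag{2}$$

We use the following result of Chen, Feng, and Zhang (2022, Theorem 3.3). The Bandit distribution $\mathcal B(\alpha,\beta,c)$ has density

$$\frac1{\sqrt{2\pi}}e^{-[(y-\beta)^2-2\alpha(|y-c|-|c-\beta|)+\alpha^2]/2}-\alpha e^{2\alpha|y-c|}\Phi(-|c-\beta|-|y-c|-\alpha).$$

Take two arms with known means $\bar\mu>\underline\mu$ and a common variance. Let $\varphi$ be bounded, continuous, symmetric about $c$ and decreasing on $(c,\infty)$. Then

$$\lim_n\sup_\theta E\varphi(T_n^\theta)=E\varphi(\eta),\qquad \eta\sim\mathcal B\Big(\frac{\underline\mu-\bar\mu}2,\frac{\bar\mu+\underline\mu}2,c\Big). \tag{3}$$

**Lemma 1 (Limiting value).**

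(i) $V_m$ converges locally uniformly to a continuous function $V(\mu,r)$, which is nondecreasing in each $r_k$.

(ii) $V(\mu,0)=\Phi(a-D)-\Phi(-a-D)$, where $D$ is the distance from $c$ to $[\min_k\mu_k,\max_k\mu_k]$.

(iii) For two arms with means $\bar\mu>\underline\mu$ and $r_1=r_2=\rho\in(0,1)$, the value is

$$G(\rho)=P\big(|\sqrt\rho\,\eta_\rho+\sqrt{1-\rho}\,N-c|\le a\big),\qquad \eta_\rho\sim\mathcal B\Big(\frac{\underline\mu-\bar\mu}{2\sqrt\rho},\frac{\bar\mu+\underline\mu}{2\sqrt\rho},\frac c{\sqrt\rho}\Big), \tag{4}$$

with $\eta_\rho$ independent of $N$. The function $G$ increases strictly from $G(0):=V(\mu,0)$ to $G(1)$, the known-mean coverage of Zhao et al.

For an instance $\nu$, we write $V(\nu)=V(\mu(\nu),r(\nu))$.

## 2. Algorithms and Theoretical Results

The algorithm regresses the reports on unbiased estimators of zero and steers against the fitted part. The estimated means enter only through the drift, where consistency is enough.

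> **Algorithm 1: Responsible Bandit Learning from Visible Noise**
>
> **Input:** pilot size $n_0$, number of blocks $m$, features $u:\mathbb R\to\mathbb R^d$.
>
> 1. Pull each arm $n_0$ times. Compute its sample mean $\hat\mu_k$ and standard deviation $\hat\sigma_k$. Compute the averages $\hat\Gamma_k$ of $u(Z)u(Z)^\top$ and $\hat\gamma_k$ of $u(Z)(Z-\hat\mu_k)/\hat\sigma_k$.
> 2. Set $\hat\beta_k=\hat\Gamma_k^{-1}\hat\gamma_k$ and $\hat r_k=\hat\gamma_k^\top\hat\beta_k$. Set both to zero if they are undefined, if $d=0$, or if $\hat r_k\ge1$.
> 3. Compute (2) with parameters $(\hat\mu,\hat r)$. Set $x=v=0$ and $b=\lfloor(n-Kn_0)/m\rfloor$.
> 4. For $j=1,\dots,m$:
>    - Choose $k$ to maximize $F^k_{j-1}(x,v)+\zeta_{jk}$, with $\zeta_{jk}$ independent and uniform on $[0,m^{-2}]$.
>    - Pull arm $k$ for $b$ rounds.
>    - Add $\hat\mu_k/m+n^{-1/2}\sum_{\text{block}}\hat\beta_k^\top u(Z_i)$ to $x$, and add $(1-\hat r_k)/m$ to $v$.
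> 5. Pull arm 1 in any remaining rounds.

**Theorem 1 (Attainability).** For every regular curator there are inputs, depending on $n$ but not on $\nu$, for which the strategy $\hat\theta$ of Algorithm 1 satisfies

$$\liminf_{n\to\infty}\ \inf_{\nu\in\mathcal I}\big[\mathcal C_n^{\hat\theta}(\nu)-V(\nu)\big]\ge0.$$

**Theorem 2 (No improvement).** Let the curator be regular, and let every $\nu_k$ have support $[0,1]$. Suppose that $\mathcal C_n^\theta(\nu)$ converges along a subsequence to a limit above $V(\nu)$. Then there are instances $\nu^{(n)}\to\nu$ in total variation such that, along that subsequence,

$$\liminf_n\ \mathcal C_n^\theta(\nu^{(n)})<V(\nu).$$

**Corollary 1.** Let the curator be regular.

(i) For every nonempty $\mathcal O\subset\mathcal I$ that is open in total variation,

$$\lim_{n\to\infty}\ \sup_\theta\ \inf_{\nu\in\mathcal O}\mathcal C_n^\theta(\nu)=\inf_{\nu\in\mathcal O}V(\nu).$$

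(ii) For every strategy, the set $\{\nu:\liminf_n\mathcal C_n^\theta(\nu)>V(\nu)\}$ is meagre in $\mathcal I$.

**Remark 1.** The set $\mathcal O$ may be arbitrarily small, so knowing the reward laws to any fixed accuracy does not help. The threshold rule of Zhao et al. does beat $V$ when it is given exactly correct parameters. Theorem 2 identifies this gain as superefficiency. No preliminary test or fallback rule can keep it without a loss at nearby instances.

### Laplace Mechanism

Here $Z=W+\mathrm{Laplace}(1/\epsilon)$. The distance by which a report overshoots $[0,1]$ is exponential whatever the reward was. The agent can therefore recognize

$$u^*(Z)=(Z-1-1/\epsilon)\,1_{\{Z>1\}}+(Z+1/\epsilon)\,1_{\{Z<0\}}$$

as centered noise.

**Corollary 2.** Under the Laplace mechanism, the single feature $u^*$ suffices in Theorem 1, and

$$r_k=\frac{E\big[e^{-\epsilon W_k}+e^{-\epsilon(1-W_k)}\big]}{4+2\epsilon^2\operatorname{Var}W_k}\in\Big(0,\frac12\Big). \tag{5}$$

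For two arms with distinct means,

$$G(0)<G(\min_k r_k)\le V(\nu)\le G(\max_k r_k)<G(1/2)<G(1),$$

and $V(\nu)$ increases to $G(1/2)$ as $\epsilon\downarrow0$.

If $W_2$ has the law of $1-W_1$, then $r_1=r_2$, and (4) and (5) give the optimal coverage explicitly. For means $0.9$ and $0.1$ with $c=1/2$ and $a=1$, numerical evaluation gives $G(0)\approx0.68$, $G(1/2)\approx0.75$ and $G(1)\approx0.80$.

### Bernoulli Mechanism

Here $Z$ is Bernoulli with parameter $(We^\epsilon+1-W)/(1+e^\epsilon)$.

**Corollary 3.** Under the Bernoulli mechanism every $r_k$ is zero. Hence $V(\nu)=V(\mu,0)\le2\Phi(a)-1$.

It is therefore asymptotically optimal to run a short pilot and then follow a fixed allocation.

### Gaussian Mechanism

Here $Z=W+N\sqrt{2\ln(1.25/\delta)}/\epsilon$.

**Corollary 4.** Under the Gaussian mechanism every $r_k$ is zero. Hence $V(\nu)=V(\mu,0)\le2\Phi(a)-1$.

With known means, the Gaussian and Laplace mechanisms give the same limit law. With unknown means, Laplace is strictly better for every two-armed instance with distinct means, at every pair of budgets.

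## 3. Vanishing Privacy Budgets

Now let $Z=W+L/\epsilon_n$, where $\epsilon_n\to0$ and $\epsilon_n\sqrt n\to\infty$. The second condition says that the error rate $1/(\epsilon\sqrt n)$ of Zhao et al. vanishes. The noise $L$ is standard Gaussian, Laplace or logistic. In the Gaussian case, $\epsilon_n$ absorbs the factor involving $\delta$. The logistic mechanism is $\epsilon_n$-LDP because its log density is 1-Lipschitz.

In this regime a feature need not be exactly unbiased, since a bias of $o(n^{-1/2})$ is harmless. The useful features then depend on the speed at which $\epsilon_n$ vanishes.

**Theorem 3.** Theorems 1 and 2 and Corollary 1(i) hold for these curators with every $r_k$ replaced by the following constant $\rho$.

(i) For Gaussian noise, $\rho=0$.

(ii) For Laplace noise, $\rho=1/2$.

(iii) For logistic noise, suppose that $\sqrt n\,\epsilon_n^{2q-1}\to\infty$ and $\sqrt n\,\epsilon_n^{2q+1}\to0$ for an integer $q\ge1$. Then

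$$\rho=1-\frac{12}{\pi^2}\sum_{j=1}^{2q}\frac{(-1)^{j-1}}{j^2}. \tag{6}$$

For $\epsilon_n=n^{-\alpha}$, the first steps of (6) are as follows.

| $\alpha$ | $(1/6,\,1/2)$ | $(1/10,\,1/6)$ | $(1/14,\,1/10)$ |
|---|---|---|---|
| $\rho$ | $0.088$ | $0.029$ | $0.014$ |

For two arms with distinct means, Lemma 1(iii) turns every step into a jump of the optimal coverage.

## 4. Discussion

The noise that a responsible bandit can learn to offset is exactly the noise that an efficient estimator of the mean would discard. Bernoulli and Gaussian reports contain none, while Laplace reports contain up to one half. High coverage of (1) therefore does not indicate an accurate mechanism.

The results are asymptotic, and we prove no rate in Theorem 1. For unequal visible fractions, $V$ is characterized by (2) but is not in closed form. We do not treat the critical exponents in Theorem 3, or exact side information such as the known sum of means in the test of Zhao et al.

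## Appendix

Write $e_*=\min_k(1-r_k)>0$. All derivatives of $\Psi$ are bounded on $\{v\ge e_*/2\}$. Constants $C$ may change from line to line, and "UI" means uniformly integrable. Every statement about sequences in $n$ also applies along subsequences.

An *array* is a sequence of report laws $P_{n,k}$ with means $\mu_{n,k}\to\mu_k$, standard deviations $0<\sigma_{n,k}=o(\sqrt n)$, and standardized reports $\xi_{n,k}$ whose squares are UI. Moments of functions indexed by $(n,k)$ are taken under $P_{n,k}$.

### A. The Limiting Value

**Lemma 2.** Given an array, let $g_{n,k}$ be centered functions with UI squares and $Eg_{n,k}^2\to r_k<1$. For any strategies, put

$$X_n=\frac1n\sum_i\mu_{\vartheta_i}+\frac1{\sqrt n}\sum_i g_{n,\vartheta_i}(Z_i),\qquad J_n=\frac1n\sum_i(1-r_{\vartheta_i}). \tag{7}$$

Then $\limsup_nE\Psi(X_n,J_n)\le\liminf_mV_m(\mu,r)$.

*Proof.* Fix $m$ and let $b=\lfloor n/m\rfloor$. Generate each arm's reports in advance and cut them into blocks of length $b$. A block is *opened* when its first report is drawn. At least $m$ blocks are opened. Let $k_1,\dots,k_m$ be the arms of the first $m$, and let $B_j$ be the sum of $g_{n,k_j}/\sqrt n$ over the whole $j$th block. Put

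$$X'=\sum_{j=1}^m(\mu_{k_j}/m+B_j),\qquad J'=\frac1m\sum_{j=1}^m(1-r_{k_j}).$$

The arm $k_j$ is determined by the strategy's random seed and the full contents of the first $j-1$ opened blocks. Given these, the $j$th block is a fresh sample. On $\{k_j=k\}$, the conditional law of $B_j$ therefore tends to $N(0,r_k/m)$ in the bounded Lipschitz metric. Each $F_j$ is bounded and Lipschitz on $\{v\ge je_*/m\}$. Backward induction in (2) gives $E\Psi(X',J')\le V_m+o(1)$.

Let $n_k$ be the number of pulls of arm $k$, and let $n_k'=b\,\#\{j\le m:k_j=k\}$. Then $n_k\ge n_k'-b$ and $\sum_k(n_k-n_k')<m$. Hence $|n_k-n'_k|\le Kn/m$ for large $n$, and

$$|J_n-J'|\le C/m,\qquad |X_n-X'|\le C/m+\sum_k\omega_{n,k}(K/m).$$

Here $\omega_{n,k}$ is the modulus of continuity on $[0,1]$ of arm $k$'s interpolated partial-sum process of $g_{n,k}/\sqrt n$. By the functional Lindeberg theorem, this process converges to $\sqrt{r_k}$ times a Brownian motion. Thus

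$$\lim_m\limsup_nE|\Psi(X_n,J_n)-\Psi(X',J')|=0,$$

which proves the lemma. ∎

*Proof of Lemma 1.* (i) Apply Lemma 2 to Gaussian reports, with $g_{n,k}=\sqrt{r_k}\,\xi_k$ and optimal strategies. It gives $\limsup V_n\le\liminf V_m$, so the limit exists.

Regard a policy as a function of the past $N_j$, and run it under two parameter values. This gives

$$|V_m(\mu,r)-V_m(\mu',r')|\le C\max_k\big(|\mu_k-\mu_k'|+|\sqrt{r_k}-\sqrt{r'_k}|\big)$$

on compact sets, uniformly in $m$. Continuity and locally uniform convergence follow.

For monotonicity, describe the game differently. Step $j$ adds $\mu_{k_j}/m$ plus an $N(0,1/m)$ variable to a total. The agent sees a jointly normal signal having correlation $\sqrt{r_{k_j}}$ with that variable, and wins if the total ends within $a$ of $c$. The agent can simulate any smaller correlations by adding independent noise to the signals. Since randomization does not raise the value, $V_m$ is nondecreasing in $r$.

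(ii) If $r=0$, then $J=1$, and the attainable values of $X$ form a $C/m$-net of $[\min\mu_k,\max\mu_k]$.

(iii) Apply (3) with horizon $m$, arms $N(\mu_k/\sqrt\rho,1)$, center $c/\sqrt\rho$ and $\varphi(y)=\Psi(\sqrt\rho\,y,1-\rho)$. The utility of these arms is $X/\sqrt\rho+m^{-1}\sum_jN_j$. The last term vanishes in $L^1$ and $\varphi$ is Lipschitz, so (4) follows.

Put $\Delta=(\bar\mu-\underline\mu)/2$ and $x_0=(\bar\mu+\underline\mu)/2-c$. Then $G(\rho)=\int\Psi(x+c,1-\rho)f_\rho(x)\,dx$, where

$$f_\rho(x)=\frac{e^{-[(x-x_0)^2+2\Delta(|x|-|x_0|)+\Delta^2]/(2\rho)}}{\sqrt{2\pi\rho}}+\frac\Delta\rho\, e^{-2\Delta|x|/\rho}\,\Phi\Big(\frac{\Delta-|x|-|x_0|}{\sqrt\rho}\Big).$$

In the strip $0<\operatorname{Re}\rho<1$, both $1/\rho$ and $1/(1-\rho)$ have positive real part. The function $\Phi(y/\sqrt\rho)=\int_{-\infty}^y(2\pi\rho)^{-1/2}e^{-t^2/(2\rho)}dt$ is holomorphic there and locally bounded, uniformly in real $y$. The same holds for $\Psi(x+c,1-\rho)$. The other factors decay at least exponentially in $x$, so $G$ is analytic on $(0,1)$.

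By (i), $G$ is nondecreasing and $G(0+)=G(0)$. By Scheffé's lemma, $G(1-)=G(1)$. It remains to exclude that $G$ is constant.

A fixed allocation that is optimal for $r=0$ earns $G(0)$ in the limit for every $\rho$. Some arm, say arm 1, receives at least half of the steps, so schedule it for the whole second half. Now allow the agent to switch to arm 2 at half time. At position $x$, the limiting continuation values are $\Psi(x+\mu_k/2,1-\rho/2)$. Arm 2 is strictly better on a half-line, and the half-time position is a nondegenerate Gaussian. Hence $G(\rho)>G(0)$. ∎

Write $V^{(y)}$ for $V(\mu,r)$ with $c$ replaced by $c-y$.

**Lemma 3.** For all small $\tau>0$, $\ EV^{(\tau N)}\le V^{(0)}+C\tau^2$.

*Proof.* If $r=0$, Lemma 1(ii) shows that $y\mapsto V^{(y)}$ has a Lipschitz derivative, which suffices.

Otherwise suppose $r_1>0$. Put $t=\tau^2/r_1\le1/2$ and $j=\lfloor tm\rfloor$. Let $\mathcal T$ be the one-step operator in (2). It is nonexpansive in the supremum norm, and it evaluates its argument only at points where $v$ is larger by at least $e_*/m$.

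Taylor's formula gives $|\mathcal T\Psi-\Psi|\le C/m$ on $\{v\ge e_*/2\}$, so $|\mathcal T^j\Psi-\Psi|\le Ct$ there. Applying $\mathcal T^{m-j}$, with $m-j\ge m/2$, gives $|F_0-F_j|\le Ct$ on $\{v\ge0\}$. On this set $F_0$ is Lipschitz uniformly in $m$. Playing arm 1 for the first $j$ steps now yields

$$F_0(0,0)\ge EF_j\Big(\frac{j\mu_1}m+\sqrt{\frac{jr_1}m}\,N,\ \frac{j(1-r_1)}m\Big)\ge EF_0\Big(\sqrt{\frac{jr_1}m}\,N,\ 0\Big)-Ct.$$

Let $m\to\infty$ and use $F_0(y,0)\to V^{(y)}$. ∎

### B. Visible and Hidden Noise

**Lemma 4.** Given an array, let $n_0\to\infty$ with $n_0=o(n)$ and $\sigma_{n,k}^2=o(n_0)$. Let $u_n$ be features of fixed dimension. Suppose that under each $P_{n,k}$, $|u_n|^2$ is UI and

$$\sqrt n\,Eu_n\to0,\qquad Eu_nu_n^\top\to\Gamma_k,\qquad E\xi_{n,k}u_n\to\gamma_k,$$

with $\Gamma_k$ invertible and $r_k:=\gamma_k^\top\Gamma_k^{-1}\gamma_k<1$. With no features, put $r_k=0$. Then for fixed $m$, the coverage of Algorithm 1 has lower limit at least $V_m(\mu,r)-1/m$.

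*Proof.* By Chebyshev's inequality and the weak law for UI arrays,

$$(\hat\mu_k,\hat\beta_k,\hat r_k)\to(\mu_k,\Gamma_k^{-1}\gamma_k,r_k)\quad\text{in probability}.$$

Generate a block in advance for every pair $(j,k)$. By the multivariate Lindeberg theorem, the block sums of $(\hat\beta_k^\top u_n,\ \xi_{n,k})/\sqrt n$ converge jointly to

$$\Big(\sqrt{r_k/m}\,N_{jk},\ \ \sqrt{r_k/m}\,N_{jk}+\sqrt{(1-r_k)/m}\,N'_{jk}\Big),$$

where all $N_{jk},N'_{jk}$ are independent standard normal variables.

The functions $F^k_{j-1}$ are jointly continuous in state and parameters, and the $\zeta_{jk}$ give ties probability zero. The continuous mapping theorem therefore applies to the chosen arms. Their limits form a policy for the $m$-step game that does not depend on the $N'_{jk}$ and loses at most $m^{-2}$ per step.

The pilot and leftover rounds contribute $o_P(1)$ to (1). Since $\sigma_{n,k}=o(\sqrt n)$, the first term of (1) is $m^{-1}\sum_j\mu_{k_j}+o_P(1)$. Thus $T_n$ converges in law to $X+\sqrt J\,N$, with $N$ independent of $(X,J)$. This law has no atoms, so the coverage tends to $E\Psi(X,J)\ge V_m-1/m$. ∎

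**Lemma 5.** Given an array, let $s_{n,k}$ be centered functions with UI squares such that

$$\|s_{n,k}\|_\infty=o(\sqrt n),\qquad Es_{n,k}^2\to1-r_k>0,\qquad E\xi_{n,k}s_{n,k}\to1-r_k.$$

Fix a strategy. Let $\mathcal C_n(h)$ be its coverage under the report laws $P^h_{n,k}=(1+hs_{n,k}/\sqrt n)P_{n,k}$, with (1) formed from their means and variances. If $\liminf_n\mathcal C_n(h)\ge V(\mu,r)$ for every $h\in\mathbb R$, then $\limsup_n\mathcal C_n(0)\le V(\mu,r)$.

*Proof.* Write $V=V(\mu,r)$. Define $X_n,J_n$ by (7) with $g_{n,k}=\xi_{n,k}-s_{n,k}$, and put $S_n=n^{-1/2}\sum_is_{n,\vartheta_i}(Z_i)$. These variables have bounded second moments. Pass to a subsequence along which $\mathcal C_n(0)$ tends to its upper limit and $(X_n,S_n,J_n)$ converges in law to some $(X,S,J)$ under $h=0$.

*Step 1: the limit experiment.* The weak law for UI martingale differences gives $n^{-1}\sum_is_{n,\vartheta_i}(Z_i)^2-J_n\to0$ in probability. The likelihood ratio of the history is therefore

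$$\prod_i\big(1+hs_{n,\vartheta_i}(Z_i)/\sqrt n\big)=\exp\big(hS_n-h^2J_n/2+o_P(1)\big).$$

Its second moment is at most $(1+2h^2/n)^n$ for large $n$, so it is UI. Hence under parameter $h$, the triple converges to the law of $(X,S,J)$ tilted by $\Lambda_h=e^{hS-h^2J/2}$. Write $\mathbb P_h,\mathbb E_h$ for this tilted law.

The mean of $P^h_{n,k}$ is $\mu_{n,k}+h\sigma_{n,k}(1-r_k+o(1))/\sqrt n$. Its standard deviation is $\sigma_{n,k}(1+o(1))$, because its density with respect to $P_{n,k}$ tends uniformly to one. So under $h$,

$$T_n=X_n+S_n-hJ_n+o_P(1).$$

The hypothesis and the portmanteau theorem give

$$\ell(h):=\mathbb P_h(|X+S-hJ-c|\le a)\ge V. \tag{8}$$

Under $P^h_{n,k}$, the function $g_{n,k}$ has mean $h(E\xi_{n,k}s_{n,k}-Es_{n,k}^2)/\sqrt n=o(n^{-1/2})$, and its variance tends to $r_k$. Recentering it changes $X_n$ by $o(1)$, so Lemma 2 applies. Also, $S_n-hJ_n$ differs by $o(1)$ from a martingale sum of variance at most $1+o(1)$. Thus for all $h$ and $y$,

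$$\mathbb E_h\Psi(X+y,J)\le V^{(y)},\qquad \mathbb E_h|S-hJ|\le1. \tag{9}$$

*Step 2: averaging over $h$.* Give $h$ the prior $\pi_H=N(0,H^2)$. Given $(X,S,J)$, it is normal with precision $J+H^{-2}$ and mean $S/(J+H^{-2})$. Therefore

$$\int\ell\,d\pi_H=\int\mathbb E_h\Psi\Big(X+\frac S{1+H^2J},\ \frac{J^2}{J+H^{-2}}\Big)\,\pi_H(dh).$$

The second argument of $\Psi$ is within $H^{-2}$ of $J\ge e_*$, and

$$\frac S{1+H^2J}=\frac h{H^2}+\frac{S-hJ-h/H^2}{1+H^2J}.$$

Use (9), and then Lemma 3 with $\tau=1/H$. For large $H$,

$$\int\ell\,d\pi_H\le EV^{(N/H)}+CH^{-2}\le V+CH^{-2}.$$

Hence $\int(\ell(h)-V)e^{-h^2/(2H^2)}dh\le C/H$. By (8) and monotone convergence, $\ell(h)=V$ for almost every $h$. Let $h\to0$ through such values. Since $\Lambda_h\to1$, Fatou's lemma gives $\mathbb P_0(|X+S-c|<a)\le V$.

*Step 3: $X+S$ has no atoms.* Under $h=0$,

$$X_n+S_n=\frac1n\sum_i\mu_{\vartheta_i}+\frac1{\sqrt n}\sum_i\xi_{n,\vartheta_i}(Z_i).$$

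Fix $t\in(0,1)$ and condition on all but the last $\lfloor tn\rfloor$ rounds. The remaining drift has size at most $t\max_k|\mu_k|$. The remaining $\xi$-terms are martingale differences with conditional variance one that satisfy Lindeberg's condition. By the martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1), their sum divided by $\sqrt n$ tends in law to $N(0,t)$. This holds along every sequence of pasts, hence uniformly in the past.

It follows that $\limsup_nP(|X_n+S_n-y|<t)\le C\sqrt t$ for each $y$. Letting $t\to0$ shows that $X+S$ has no atoms. Consequently $\mathcal C_n(0)\to\mathbb P_0(|X+S-c|<a)\le V$. ∎

### C. Proofs for Section 2

*Preliminaries.* The map $w\mapsto dQ_w/dP_k$ is continuous into $L^2(P_k)$. For an LDP curator, this is because it is bounded and $L^1$-continuous. For the Gaussian curator, it is pointwise continuous and bounded by $Ce^{C|z|}$. So $\mathcal U_k$ is the orthogonal complement of these functions, and it is closed. The $Q_w$ are equivalent to $P_k$ and have different means, so $\sigma_k>0$ and $\xi_k\notin\mathcal U_k$. Hence $r_k<1$.

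Piecewise linear approximation of $w\mapsto Q_w$ shows that weak convergence of $\nu_k$ implies total variation convergence of $P_k$. The squared reports are UI over all instances, so $\mu_k$ and $\sigma_k$ are continuous on $\mathcal I$.

For the Gaussian curator with noise variance $\varsigma^2$, take $u\in\mathcal U_k$. The two-sided Laplace transform of $u(z)e^{-z^2/(2\varsigma^2)}$ vanishes on an interval. Hence $u=0$ and $r_k=0$.

For an LDP curator, the densities $q_w=dQ_w/dQ_0$ and $p_k=dP_k/dQ_0$ lie in $[e^{-\epsilon},e^\epsilon]$. So $\mathcal U_k$ is one fixed subspace $\mathcal U$ of $L^2(Q_0)$, and

$$r_k=\sup_{u\in\mathcal U}\int(2\xi_ku-u^2)\,p_k\,dQ_0,\qquad 1-r_k=\sup_{g\in\operatorname{span}\{q_w\}}\int\Big(2\xi_kg-\frac{g^2}{p_k}\Big)dQ_0.$$

Each integral is continuous in $\nu$, so $r_k$ is both lower and upper semicontinuous. In all cases, then, $V(\nu)$ is continuous on $\mathcal I$ and $\max_{\nu,k}r_k<1$.

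*Proof of Theorem 1.* Take $n_0=\lceil\sqrt n\rceil$. As features, take the first $\min(m,\dim\mathcal U)$ elements of an orthonormal basis of $\mathcal U$ in $L^2(Q_0)$. In the Gaussian case, take none. Let $r_k^{(m)}(\nu)$ be the squared norm of the projection of $\xi_k$ on their span. These continuous functions increase to $r_k$, uniformly by Dini's theorem.

Fix $m$. Every sequence of instances has a convergent subsequence, and Lemma 4 applies along it. Hence

$$\liminf_n\ \inf_\nu\big[\mathcal C_n(\nu)-V_m(\mu(\nu),r^{(m)}(\nu))\big]\ge-1/m.$$

By Lemma 1(i), $V_m(\mu,r^{(m)})\to V$ uniformly on $\mathcal I$. Now let $m=m_n\to\infty$ slowly enough. ∎

*Proof of Theorem 2.* For bounded $\phi$ with $\int\phi\,d\nu_k=0$, put $A_k\phi=E[\phi(W_k)\mid Z]$. Then $\|A_k\phi\|_\infty\le\|\phi\|_\infty$, and $A_k\phi$ is centered and orthogonal to $\mathcal U_k$. The reward law $(1+t\phi)\nu_k$ produces the report law $(1+tA_k\phi)P_k$.

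Suppose a centered $u$ is orthogonal to every $A_k\phi$. Then $w\mapsto\int u\,dQ_w$ is $\nu_k$-almost everywhere constant, with mean zero. It is continuous and $\nu_k$ has full support, so $u\in\mathcal U_k$. Thus the $A_k\phi$ are dense among the centered functions orthogonal to $\mathcal U_k$.

We may therefore choose $\phi_{n,k}$ with $\|\phi_{n,k}\|_\infty\le n^{1/4}$ and

$$s_{n,k}:=A_k\phi_{n,k}\to\xi_k-\Pi_k\xi_k\quad\text{in }L^2(P_k).$$

These functions satisfy the conditions of Lemma 5. Along the given subsequence its conclusion fails, so some $h$ has $\liminf_n\mathcal C_n(h)<V(\nu)$. Take $\nu_k^{(n)}=(1+h\phi_{n,k}/\sqrt n)\nu_k$. ∎

*Proof of Corollary 1.* (i) Theorem 1 gives the lower bound. Suppose that along a subsequence, some strategies have coverage at least $\lambda>\inf_{\mathcal O}V$ throughout $\mathcal O$. Mixing in a little of the uniform law gives a fully supported $\nu\in\mathcal O$ with $V(\nu)<\lambda$. Pass to a further subsequence along which $\mathcal C_n^\theta(\nu)$ converges. The instances supplied by Theorem 2 eventually lie in $\mathcal O$, a contradiction.

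(ii) The law of the history is continuous in $\nu$ in total variation. For each history, (1) is continuous in $\nu$. Since the target interval is closed, $\mathcal C_n^\theta$ is upper semicontinuous. The sets

$$\{\nu:\mathcal C_n^\theta(\nu)\ge V(\nu)+1/j\ \text{ for all } n\ge j\},\qquad j\ge1,$$

are therefore closed. They have empty interior by Theorem 2 and the continuity of $V$. Their union is the set in question. ∎

*Proof of Corollary 2.* Let $u\in\mathcal U$. The function $w\mapsto\frac\epsilon2\int u(z)e^{-\epsilon|z-w|}dz$ vanishes on $[0,1]$. Applying $1-\epsilon^{-2}\partial_w^2$ in the sense of distributions gives $u=0$ almost everywhere on $(0,1)$. What remains is

$$e^{-\epsilon w}\int_{-\infty}^0u(z)e^{\epsilon z}dz+e^{\epsilon w}\int_1^\infty u(z)e^{-\epsilon z}dz=0\qquad(0\le w\le1),$$

so both integrals vanish. Conversely, these conditions imply $u\in\mathcal U$.

Let $\bar Z$ be $Z$ clipped to $[0,1]$. The overshoot on either side is exponential with rate $\epsilon$, so we have shown that $\mathcal U=\{u:E[u(Z)\mid\bar Z]=0\}$. Hence

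$$\sigma_k\Pi_k\xi_k=Z-E[Z\mid\bar Z]=u^*(Z),$$

and this one feature captures the whole projection. Its variance is

$$\epsilon^{-2}P(Z\notin[0,1])=\frac{E[e^{-\epsilon W_k}+e^{-\epsilon(1-W_k)}]}{2\epsilon^2}.$$

Dividing by $\sigma_k^2=\operatorname{Var}W_k+2/\epsilon^2$ gives (5), which increases to $1/2$ as $\epsilon\downarrow0$. The means do not depend on $\epsilon$, so Lemma 1 gives the remaining claims. ∎

*Proof of Corollaries 3 and 4.* A function on $\{0,1\}$ with mean zero under two different Bernoulli laws vanishes. The Gaussian case was shown in the preliminaries. Apply Lemma 1(ii). ∎

### D. Proof of Theorem 3

Write $\epsilon=\epsilon_n$. Let $f$ and $\varsigma^2$ be the density and variance of $L$. We use the variable $Y=\epsilon Z=L+\epsilon W$, whose density is $p_n(y)=\int f(y-\epsilon w)\,\nu_k(dw)$. For all three noises,

$$\big|\log\big(f(y-t)/f(y)\big)\big|\le t(1+|y|)\qquad(0\le t\le1). \tag{10}$$

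Thus $p_n/f\to1$ and $\xi_{n,k}\to y/\varsigma$ pointwise, uniformly in $\nu_k$. The standardized reports, scores and features below are all bounded by $C(1+|y|)e^{2\epsilon|y|}$. By (10) and dominated convergence, they have UI squares, and their inner products converge to those of their pointwise limits in $L^2(f)$.

Put $R_j=(-1)^jf^{(j)}/f$. Let $M=1$ for Gaussian and Laplace noise, and $M=2q-1$ for logistic noise. Let $s$ be the projection of $y/\varsigma$ onto $\operatorname{span}(R_1,\dots,R_M)$ in $L^2(f)$.

*Step 1: $\|s\|^2=1-\rho$.* For Gaussian noise, $R_1=y$ and $s=y$. For Laplace noise, $R_1=\operatorname{sgn}y$ and $s=\operatorname{sgn}(y)/\sqrt2$.

For logistic noise, $\varsigma^2=\pi^2/3$, and $x=\tanh(y/2)$ is uniform on $[-1,1]$. We have $R_0=1$ and

$$R_{j+1}=-\frac12\frac d{dx}\big[(1-x^2)R_j\big].$$

So $R_j$ is a polynomial in $x$ of degree exactly $j$, centered for $j\ge1$. Hence $R_1,\dots,R_M$ span the same space as the Legendre polynomials $\mathsf P_1,\dots,\mathsf P_M$. Legendre's equation $((1-x^2)\mathsf P_j')'=-j(j+1)\mathsf P_j$ and integration by parts give

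$$E[y\,\mathsf P_j]=\frac12\int_{-1}^1\log\frac{1+x}{1-x}\,\mathsf P_j(x)\,dx=\frac{1-(-1)^j}{j(j+1)}\qquad(j\ge1). \tag{11}$$

Since $E\mathsf P_j^2=1/(2j+1)$, each odd $j\le M$ contributes $4\big(j^{-2}-(j+1)^{-2}\big)$ to $\varsigma^2\|s\|^2$. Even $j$ contribute nothing. This gives (6).

*Step 2: no improvement.* Let $\nu_k$ have full support. Its moment matrix is invertible, so there are polynomials $\psi_1,\dots,\psi_M$ with

$$\int w^i\psi_j\,d\nu_k=1_{\{i=j\}}\qquad(0\le i\le M).$$

Write $s=\sum_{j=1}^Mc_jR_j$, and put $\phi_{n,k}=\sum_jc_j\,j!\,\epsilon^{-j}\psi_j$. This function is centered, and $\|\phi_{n,k}\|_\infty=O(\epsilon^{-M})=o(\sqrt n)$.

For $y\ne0$, Taylor's formula gives

$$\frac{f(y-t)}{f(y)}=\sum_{j=0}^M\frac{t^j}{j!}R_j(y)+o(t^M)\qquad(t\downarrow0).$$

The remainder is bounded by $Ct^M(1+|y|)e^{t|y|}$. For Gaussian and Laplace noise this follows from (10). For logistic noise it follows from the boundedness of each $R_j$. Consequently, for almost every $y$,

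$$s_{n,k}(y):=E[\phi_{n,k}(W_k)\mid Y=y]=\frac{f(y)}{p_n(y)}\int\frac{f(y-\epsilon w)}{f(y)}\,\phi_{n,k}(w)\,\nu_k(dw)\to s(y),$$

and $s_{n,k}$ obeys the bound stated after (10). Also $\|s_{n,k}\|_\infty\le\|\phi_{n,k}\|_\infty$. Lemma 5 therefore applies with $r_k=\rho$. As before, it yields Theorem 2 with the instances $(1+h\phi_{n,k}/\sqrt n)\nu_k$.

*Step 3: attainability.* Take $n_0=\lceil\sqrt n/\epsilon\rceil$, so that $n_0=o(n)$ and $\sigma_{n,k}^2=o(n_0)$.

For Gaussian noise, use no features. For Laplace noise, use $\epsilon u^*(Z)/\sqrt2$. It is exactly centered and converges almost everywhere to $y/\varsigma-s(y)$.

For logistic noise, use $u(Y)$ with $u(y)=y/\varsigma-s(y)$. It is orthogonal to $\mathsf P_0,\dots,\mathsf P_{2q-1}$ by construction, and to $\mathsf P_{2q}$ by (11). So it is orthogonal to $R_0,\dots,R_{2q}$. The Taylor expansion of $f(y-\epsilon w)$ through order $2q$ has remainder at most $C\epsilon^{2q+1}f(y)$. Hence

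$$\sup_{0\le w\le1}\Big|\int u(y)f(y-\epsilon w)\,dy\Big|\le C\epsilon^{2q+1}=o(n^{-1/2}).$$

In the Laplace and logistic cases, $\Gamma_k=\gamma_k=\|y/\varsigma-s\|^2=\rho$. In all three cases, then, Lemma 4 applies with $r_k=\rho$ along every sequence of instances whose means converge. Letting $m_n\to\infty$ slowly gives Theorem 1.

The proof of Corollary 1(i) used only Theorems 1 and 2 and the continuity of $V$, so it carries over. ∎
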